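\documentclass[12pt,peerreview,onecolumn]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dv}{\mathrm{div}_\mu}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\pf}{\par\noindent\textbf{Proof}\par}

\begin{document}

\title{Maximum Path Entropy and Rigidity of\\ the Maximum Entropy Production Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when maximizing the information entropy of trajectories yields the maximum entropy production principle (MEPP) in Ziegler's form. The reference process is a reversible Markov process, $m\geq2$ mean currents are prescribed, and the observation time tends to infinity. For a smooth diffusion on a closed manifold of dimension $n\leq m$, with winding numbers as currents, MEPP holds if and only if the process is free Brownian motion on a flat torus. The same conclusion follows if the generating function of the currents is merely algebraic. The restriction $n\leq m$ is sharp. For diffusions on a torus with constant mobility, in any dimension, MEPP holds if and only if the potential is constant along the driven directions. For finite Markov chains it never holds. Whenever the principle fails, it fails for almost every force.
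\end{abstract}

\section{Introduction}

The maximum entropy principle (MaxEnt) predicts the state in which a system comes to rest. The best known candidate for a similar principle away from equilibrium is the maximum entropy production principle (MEPP) \cite{MS}. In the form due to Ziegler \cite{Ziegler} it is meant to govern the relation between forces and fluxes, including nonlinear relations.

Dewar \cite{Dewar1,Dewar2} proposed to deduce MEPP from the formalism of Jaynes \cite{Jaynes} applied to whole trajectories. Grinstein and Linsker \cite{GL} and Bruers \cite{Bruers} found that this derivation relies on an approximation valid near equilibrium. Polettini \cite{Polettini} showed that Ziegler's principle imposes higher order reciprocal relations and gave a three-state system that violates them. Apart from trivial cases he knew of no system satisfying them, and he expected such systems to be rare. These works do not determine the systems for which Dewar's conclusion is true.

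Fradkov and Shalymov \cite{FS} describe the connection between the entropy of trajectories and MEPP as an open problem. Their own justification of MEPP takes a different route: it postulates the speed-gradient (SG) principle of control theory.

We study that connection for reversible Markov reference processes, $m\geq2$ independent currents and long observation times. An elementary criterion (Theorem~\ref{crit}) shows that in this setting MEPP is equivalent to an SG law for the fluxes. The main work is to find the systems that have such a law. The answers are as follows.

\begin{enumerate}
\item For a smooth diffusion on a torus with constant mobility, in any dimension, MEPP holds exactly when the potential is constant along the driven directions (Theorem~\ref{flat}).
\item For a smooth diffusion with arbitrary mobility and potential on a closed manifold of dimension $n\leq m$, with winding numbers as currents, MEPP holds exactly when the process is free Brownian motion on a flat torus (Theorem~\ref{main}). This is our main result. It covers a particle in any smooth periodic medium of dimension at least two, with its mean velocity prescribed.
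\item For every $n>m$ there are diffusions with a nonlinear law that obey MEPP. Every such diffusion loses this property when it is considered together with an independent copy (Theorem~\ref{hidden}).
\item No finite Markov chain obeys MEPP (Theorem~\ref{jump}).
\end{enumerate}

The closest mathematical result known to us is due to Galkin and Mariani \cite{GM}. They characterize the diffusions whose winding numbers have an exactly \emph{quadratic} large deviation rate. When the first Betti number equals the dimension, these live on flat tori. MEPP gives much less: the generating function is an unknown function of a quadratic form. On the two-dimensional torus one can pass to infinite forces and obtain flatness from Bangert's theorem on stable norms \cite{Bangert}. Our proof works in every dimension. We continue the generating function to complex forces, show that MEPP makes it \emph{algebraic}, and prove that this alone forces free motion.

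The last statement is a theorem of Borg type for the lowest band of a periodic operator with variable leading coefficients. Related results for Schr\"odinger operators are due to Borg \cite{Borg} on the line, to Kn\"orrer and Trubowitz \cite{KT} in the plane, to B\"attig, Kn\"orrer and Trubowitz \cite{BKT} in three dimensions, and to Liu \cite{Liu} on lattices. See also the survey \cite{Kuchment}.

Section II states the SG principle and MEPP. Section III describes Jaynes's formalism for trajectories. Section IV contains the theorems and their proofs. The known facts that we use are stated in the Appendix as (P1)--(P6).

\section{Speed-Gradient Principle and Maximum Entropy Production}

Let a system carry a vector of fluxes $J=J(\lambda)\in\R^m$ in response to forces $\lambda\in\R^m$. We normalize the forces as in \cite{Dewar2}, so that entropy is produced at the rate $2\lambda\cdot J$.

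By the SG principle \cite{FS}, the input variables follow the gradient, with respect to those variables, of the rate of change of a goal functional. Take the entropy as the goal and the fluxes as inputs. The speed-gradient is then $2\lambda$. Allowing a variable scalar gain, we obtain the \emph{SG law}
\begin{equation}\label{SG}
J(\lambda)=\gamma(\lambda)\,\Gamma\lambda ,
\end{equation}
where $\gamma(\lambda)>0$ and $\Gamma$ is a constant symmetric positive definite matrix.

Suppose that $\lambda\mapsto J(\lambda)$ is a diffeomorphism onto an open set $\mathcal J$. The dissipation function is $D(J)=2\lambda(J)\cdot J$, $J\in\mathcal J$.

\textbf{Ziegler's principle} \cite{Ziegler,MS}: \emph{MEPP holds at the force $\lambda$ if the actual flux $J(\lambda)$ is a local maximum of $D$ on the set}
\begin{equation}\label{Z}
\{J'\in\mathcal J:\ D(J')=2\lambda\cdot J'\}.
\end{equation}

We say that a system \emph{obeys MEPP} if this is true at every $\lambda$. For $m=1$ the set (\ref{Z}) has at most two points and the principle says nothing.

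\section{Jaynes's Principle for Trajectories}

Let $P$ be the law on $[0,T]$ of a stationary reversible Markov process $x_t$. Let $X_T\in\R^m$ be a vector of integrated currents, which change sign under time reversal. Among the laws $P'$ under which $X_T$ has mean $TJ$, the path entropy $-\int\log(dP'/dP)\,dP'$ is maximized by
\begin{equation}\notag
dP_\lambda=e^{\lambda\cdot X_T-T\Lambda_T(\lambda)}dP,\qquad
\Lambda_T(\lambda)=\frac1T\log\int e^{\lambda\cdot X_T}dP,\qquad J=\nabla\Lambda_T(\lambda).
\end{equation}
Time reversal takes $P_\lambda$ to $P_{-\lambda}$. The entropy production rate is therefore
\begin{equation}\notag
\frac1T\int\log\frac{dP_\lambda}{dP_{-\lambda}}\,dP_\lambda=2\lambda\cdot J,
\end{equation}
in agreement with Section II. The steady law selected by maximum path entropy is
\begin{equation}\label{law}
J(\lambda)=\nabla\Lambda(\lambda),\qquad \Lambda=\lim_{T\to\infty}\Lambda_T .
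\end{equation}
See \cite{CT} for its probabilistic meaning. All our statements about MEPP refer to this law. We consider two classes of processes.

\emph{Diffusions.} Let $(M,g)$ be a smooth closed connected Riemannian manifold of dimension $n\geq1$. The tensor $g^{-1}$ is the mobility. Let $U$ be a smooth potential such that $d\mu=e^{-U}d\vol$ is a probability measure. The generator is
\begin{equation}\notag
L=\Delta-\nabla U\cdot\nabla=\dv\nabla .
\end{equation}
We put $K=-L\geq0$ and write $(\cdot,\cdot)$ for the scalar product of $L^2(\mu)$.

The currents are the Stratonovich integrals along the path of smooth closed 1-forms $\theta_1,\dots,\theta_m$ whose cohomology classes are linearly independent. We call them \emph{winding numbers} if the forms have integer periods. Put $\theta_\lambda=\sum\lambda_i\theta_i$. By the Feynman--Kac formula, $\Lambda(\lambda)$ is the principal eigenvalue of
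\begin{equation}\label{Ll}
L_\lambda f=Lf+2\langle\theta_\lambda,df\rangle+(\dv\theta_\lambda)f+\langle\theta_\lambda,\theta_\lambda\rangle f .
\end{equation}
The part of $L_\lambda$ that is linear in $\lambda$ is skew-symmetric in $L^2(\mu)$. Replacing $\theta_\lambda$ by $\theta_\lambda+du$ replaces $L_\lambda$ by $e^{-u}L_\lambda e^{u}$, so $\Lambda$ depends only on the cohomology classes.

\emph{Finite chains.} Here $x_t$ is an irreducible reversible chain on a finite set, with rates $k_{xy}$. A jump from $x$ to $y$ adds $a_{xy}=-a_{yx}\in\R^m$ to $X_T$. We assume that the sums of the $a_{xy}$ around cycles of allowed jumps span $\R^m$. Now $\Lambda(\lambda)$ is the Perron eigenvalue of the matrix $L_\lambda$ with off-diagonal entries $k_{xy}e^{\lambda\cdot a_{xy}}$ and diagonal entries $-\sum_yk_{xy}$.

In both classes $\Lambda$ is real analytic and even, $\Lambda(0)=0$, and $\nabla^2\Lambda$ is positive definite everywhere (P1). In particular, (\ref{law}) is a diffeomorphism onto an open set.

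\section{Maximization of Entropy Production with Maximum Path Entropy}

\subsection{Equivalence with the speed-gradient law}

\begin{theorem}\label{crit}
\emph{For a diffusion or a finite chain with $m\geq2$, the following are equivalent.
\begin{enumerate}
\item[(a)] MEPP holds on a set of forces of positive Lebesgue measure.
\item[(b)] MEPP holds at every force, and the maximum is global.
\item[(c)] The fluxes follow an SG law (\ref{SG}).
\item[(d)] $\Lambda(\lambda)$ is a function of a positive definite quadratic form $\lambda\cdot\Gamma\lambda$.
\end{enumerate}
In (c) and (d) one may take $\Gamma=\nabla^2\Lambda(0)$.}
\end{theorem}

\pf
(a)$\Rightarrow$(c). Let MEPP hold at $\lambda\neq0$. Put $J=J(\lambda)\neq0$ and $\Sigma=\nabla^2\Lambda(\lambda)$. Then $\nabla D(J)=2\lambda+2\Sigma^{-1}J$, and the constraint in (\ref{Z}) has gradient $2\Sigma^{-1}J\neq0$. By the Lagrange multiplier rule,
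\begin{equation}\notag
\left(\nabla^2\Lambda(\lambda)\lambda\right)\wedge\nabla\Lambda(\lambda)=0 .
\end{equation}
The left side is real analytic, so it vanishes for all $\lambda$. Thus $\partial_tJ(t\lambda)$ is parallel to $J(t\lambda)$, and the direction of $J(t\lambda)$ does not depend on $t>0$. Letting $t\to0$ shows that it is the direction of $\nabla^2\Lambda(0)\lambda$.

(c)$\Rightarrow$(d). The gradient of $\Lambda$ is normal to each ellipsoid $\lambda\cdot\Gamma\lambda=\mathrm{const}$, and these ellipsoids are connected.

(d)$\Rightarrow$(b). After dual linear changes of $\lambda$ and $J$ we have $\Lambda=\ell(|\lambda|)$, where $\ell'$ is increasing and $\ell'(0)=0$. If $J'=J(\lambda')\neq0$ belongs to (\ref{Z}), then $|\lambda'||J'|=\lambda\cdot J'$, so $|\lambda'|\leq|\lambda|$. Hence $D(J')=2|\lambda'|\ell'(|\lambda'|)\leq D(J(\lambda))$.

The implication (b)$\Rightarrow$(a) is trivial. $\Box$

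So a system that does not obey MEPP violates it at almost every force.

\subsection{System with constant mobility}

Let $M$ be a flat torus, the quotient of Euclidean $\R^n$ by a lattice. Any constant mobility matrix is brought to this form by a linear change of coordinates. We choose constant forms $\theta_i$ and identify the space of forces with their span $F\subset\R^n$.

For a smooth real function $V$ on $M$ and $\xi\in\R^n$, let $e_V(\xi)$ be the principal eigenvalue of $\Delta+2\xi\cdot\nabla-V$. Conjugating (\ref{Ll}) by $e^{-U/2}$ gives
\begin{equation}\label{eV}
\Lambda(\lambda)=|\lambda|^2+e_V(\lambda),\qquad V=e^{U/2}\Delta e^{-U/2}.
\end{equation}
For $\omega\in\R^n$, let $V_\omega$ be the part of the Fourier series of $V$ whose frequencies are orthogonal to $\omega$. This is the projection of $V$ onto the functions invariant under translations along $\omega$.

The next lemma is a version of the large drift limit of Berestycki, Hamel and Nadirashvili \cite{BHN}. Large force asymptotics were applied to inverse problems in homogenization by Luo, Tran and Yu \cite{LTY}.

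\begin{lemma}\label{avg}
\emph{We have $|e_V|\leq\max|V|$ and $e_V(\tau\omega+\xi)\to e_{V_\omega}(\xi)$ as $\tau\to\infty$.}
\end{lemma}

\pf
Let $\varphi_\tau>0$ be the eigenfunction for $\tau\omega+\xi$, with $\int\varphi_\tau^2dx=1$. Integrating its equation gives the bound on $e_V$. Multiplying the equation by $\varphi_\tau$ and integrating gives $\int|\nabla\varphi_\tau|^2dx\leq2\max|V|$.

Every sequence $\tau\to\infty$ thus has a subsequence along which the eigenvalues tend to some $e_*$ and $\varphi_\tau$ tends in $L^2$ to some $\varphi\geq0$ of norm one. Dividing the equation by $\tau$ shows that $\omega\cdot\nabla\varphi=0$. Now apply the projection onto invariant functions to the equation. It removes the term containing $\tau$, and in the limit
\begin{equation}\notag
(\Delta+2\xi\cdot\nabla-V_\omega)\varphi=e_*\varphi .
\end{equation}
Since $\varphi\geq0$, the eigenvalue $e_*$ is the principal one. $\Box$

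\begin{theorem}\label{flat}
\emph{On a flat torus with $m=\dim F\geq2$, a diffusion obeys MEPP if and only if $U$ is invariant under all translations along $F$. In that case $J(\lambda)=2\lambda$.}
\end{theorem}

\pf
If $U$ is invariant, then $L_\lambda1=|\lambda|^2$. Hence $\Lambda(\lambda)=|\lambda|^2$, and Theorem~\ref{crit} applies.

Conversely, let MEPP hold. Since $\Lambda(\tau\omega)/\tau^2\to|\omega|^2$, the ellipsoids of Theorem~\ref{crit} are Euclidean spheres in $F$. By (\ref{eV}) and Lemma~\ref{avg}, the number $e_{V_\omega}(0)$ is the same for all unit $\omega\in F$.

Let $V_F$ be the projection of $V$ onto the $F$-invariant functions. For $\omega$ outside a countable union of proper subspaces of $F$ we have $V_\omega=V_F$. Therefore $e_{V_\omega}(0)=e_{V_F}(0)$ for every unit $\omega\in F$.

The positive eigenfunction $f$ of $\Delta-V_F$ is $F$-invariant by uniqueness. So $\int V_\omega f^2dx=\int V_Ff^2dx$, and $f$ also maximizes the Rayleigh quotient of $\Delta-V_\omega$. Subtracting the two eigenvalue equations gives $V_\omega=V_F$ for every unit $\omega\in F$.

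As $m\geq2$, each frequency is orthogonal to some unit $\omega\in F$. It follows that $V=V_F$. The positive eigenfunction $e^{-U/2}$ is then $F$-invariant. $\Box$

For example, take any finite number of Brownian particles in a periodic box of dimension at least two. Let them have a smooth translation invariant interaction and a common smooth external potential, and prescribe their total current. Then MEPP holds if and only if the external potential is constant.

\subsection{System with variable mobility}

We call $\Lambda$ \emph{algebraic} if $\mathcal P(\lambda,\Lambda(\lambda))\equiv0$ for some nonzero polynomial $\mathcal P$.

\begin{theorem}\label{main}
\emph{Consider a diffusion on a manifold of dimension $n$ whose currents are $m\geq n$ winding numbers. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda$ is algebraic.
\item[(ii)] $(M,g)$ is a flat torus and $U$ is constant.
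\end{enumerate}
If $m\geq2$, they are also equivalent to
\begin{enumerate}
\item[(iii)] the system obeys MEPP.
\end{enumerate}}
\end{theorem}

Under (ii) the function $\Lambda$ is a positive definite quadratic form, which gives (i) and (iii). We first prove (iii)$\Rightarrow$(i), and then (i)$\Rightarrow$(ii).

\subsubsection{Algebraicity of the generating function}

Formula (\ref{Ll}), extended bilinearly, defines $L_\zeta$ for $\zeta\in\C^m$. Put
\begin{equation}\notag
\mathcal B=\{(\zeta,w)\in\C^{m+1}:\ w^2\text{ is an eigenvalue of }L_\zeta\}.
\end{equation}
Let $B_r$ be the ball of radius $r$ about the origin of $\C^{m+1}$. We bound the size of $\mathcal B$ by a finite rank modification, a device familiar from the counting of resonances \cite{Sjostrand}.

\begin{lemma}\label{growth}
\emph{For every diffusion, $\mathcal B$ is an analytic hypersurface, and}
\begin{equation}\notag
\vol_{2m}(\mathcal B\cap B_r)\leq Cr^{2m+n},\qquad r\geq1 .
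\end{equation}
\end{lemma}

\pf
For $(\zeta,w)\in B_{6r}$ and $f\in H^2(M)$, the Cauchy--Schwarz inequality gives
\begin{equation}\notag
\mathrm{Re}\,((w^2-L_\zeta)f,f)\geq\tfrac12(Kf,f)-C_1r^2\|f\|^2 ,
\end{equation}
with $C_1$ independent of $r\geq1$. Put $\beta=(C_1+1)r^2$, and let $\Pi$ be the spectral projection of $K$ for $[0,2\beta]$. By Weyl's law its rank $q$ is at most $Cr^n$.

The operator $\mathcal R=w^2-L_\zeta+\beta\Pi$ is Fredholm of index zero from $H^2$ to $L^2$, and $\mathrm{Re}\,(\mathcal Rf,f)\geq r^2\|f\|^2$. Its inverse is therefore holomorphic on $B_{6r}$ and has norm at most $r^{-2}$ on $L^2$. Since $w^2-L_\zeta=(I-\beta\Pi\mathcal R^{-1})\mathcal R$, the set $\mathcal B\cap B_{6r}$ is the zero set of the $q\times q$ determinant
\begin{equation}\notag
\Phi(\zeta,w)=\det(I-\beta\Pi\mathcal R^{-1}\Pi).
\end{equation}
We have $|\Phi|\leq(C_1+2)^q$. If $\varepsilon_j\geq0$ are the eigenvalues of $K$, then
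\begin{equation}\notag
\Phi(0,r)=\prod_{j=1}^q\frac{r^2+\varepsilon_j}{r^2+\varepsilon_j+\beta}\geq(C_1+2)^{-q}.
\end{equation}
Apply Jensen's estimate (P2) with center $(0,r)$. The ball of radius $2r$ about this point contains $B_r$, so $\vol_{2m}(\mathcal B\cap B_r)\leq Cr^{2m}q$. $\Box$

The set $\mathcal B$ is periodic, while MEPP gives one of its components a continuous rotational symmetry. The two properties together force that component to be small.

\begin{lemma}\label{alg}
\emph{In Theorem~\ref{main} with $m\geq2$, (iii) implies (i).}
\end{lemma}

\pf
For real $\lambda\neq0$ the eigenvalue $\Lambda(\lambda)$ is positive, simple and isolated. Near the point $(\lambda,\sqrt{\Lambda(\lambda)})$ the set $\mathcal B$ is therefore the graph of a holomorphic function $\sqrt{\Lambda(\zeta)}$. These regular points form a connected set, so they lie in a single irreducible component $\mathcal A$ of $\mathcal B$.

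Let $\mathcal O$ be the real orthogonal group of the form $\Gamma$ in Theorem~\ref{crit}, acting on $\zeta$. It preserves $\Lambda$ near the real points. The image of $\mathcal A$ under an element of $\mathcal O$ is thus an irreducible hypersurface sharing an open piece with $\mathcal A$. Hence $\mathcal A$ is $\mathcal O$-invariant.

It follows that the group
\begin{equation}\notag
Y=\{y\in\R^m:\ \mathcal A+(iy,0)=\mathcal A\}
\end{equation}
is $\mathcal O$-invariant. If $Y\neq\{0\}$, it contains an ellipsoid. Because $m\geq2$, the differences of points of this ellipsoid fill a neighborhood of zero, and so $Y=\R^m$. The local description of $\mathcal B$ then gives $\Lambda(\lambda+iy)=\Lambda(\lambda)$ for small $y$. This is impossible, since $\nabla\Lambda(\lambda)\neq0$ for $\lambda\neq0$. Thus $Y=\{0\}$.

For $k\in\Z^m$ the form $\theta_k$ has integer periods. So $2\pi i\theta_k=d\chi/\chi$ for a smooth function $\chi$ of modulus one, and $L_{\zeta+2\pi ik}=\chi^{-1}L_\zeta\chi$. The sets $\mathcal A+(2\pi ik,0)$ are therefore components of $\mathcal B$. They are pairwise distinct, and so their intersections have zero $2m$-volume.

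There are at least $cr^m$ vectors $k$ with $2\pi|k|\leq r$. By Lemma~\ref{growth},
\begin{equation}\notag
cr^m\,\vol_{2m}(\mathcal A\cap B_r)\leq\vol_{2m}(\mathcal B\cap B_{2r})\leq Cr^{2m+n}.
\end{equation}
Since $n\leq m$, we get $\vol_{2m}(\mathcal A\cap B_r)=O(r^{2m})$. By Stoll's theorem (P2), a nonzero polynomial $\mathcal P(\zeta,w)$ vanishes on $\mathcal A$. The product $\mathcal P(\zeta,w)\mathcal P(\zeta,-w)$ is a nonzero polynomial in $\zeta$ and $w^2$, which proves (i). $\Box$

\subsubsection{Behavior at large forces}

For the rest of the proof we assume only (i).

\begin{lemma}\label{laurent}
\emph{For each $\lambda\neq0$ there is an expansion
\begin{equation}\label{exp}
\Lambda(\tau\lambda)=\alpha(\lambda)\tau^2-\sum_{l\geq0}e_l\,\tau^{-2l}
\end{equation}
with real coefficients, convergent for large $\tau>0$. With $\alpha(0)=0$, the function $\sqrt\alpha$ is a norm on $\R^m$.}
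\end{lemma}

\pf
By (P3), for large $\tau$ the function $\Lambda(\tau\lambda)$ is the sum of a Puiseux series $\sum_{j\leq j_0}c_j\tau^{j/p}$ with real $c_j$. The determinant in Lemma~\ref{growth} depends on $w$ only through $w^2$. Hence the pairs $(z,E)$ such that $E$ is an eigenvalue of $L_{z\lambda}$ form a closed analytic subset of $\C^2$. The sum of the series therefore remains an eigenvalue under analytic continuation.

Continue it along a large quarter circle to $z=ir$. The operator $L_{ir\lambda}$ is self-adjoint, so
\begin{equation}\notag
\sum_jc_j\sin\left(\frac{\pi j}{2p}\right)r^{j/p}=0
\end{equation}
for all large $r$. Thus $c_j=0$ unless $j/p$ is an even integer. The bounds (\ref{bounds}) of the Appendix show that the leading term is $\alpha(\lambda)\tau^2$ with $\alpha(\lambda)>0$.

Finally, $\alpha=\lim\tau^{-2}\Lambda(\tau\,\cdot)$ is convex, even and homogeneous of degree two. $\Box$

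Fix $\lambda$ with $\alpha(\lambda)=1$. A \emph{subsolution} is a Lipschitz function $u$ on $M$ such that $|\theta_\lambda+du|\leq1$ almost everywhere.

The next lemma is the key step. In a general medium, strongly driven trajectories concentrate on the most conductive channels. We show that the convergence of (\ref{exp}) forces these channels to fill the whole manifold.

\begin{lemma}\label{key}
\emph{A subsolution $u_\lambda$ exists and is unique up to an additive constant. It is of class $C^{1,1}$, and the form $\eta_\lambda=\theta_\lambda+du_\lambda$ has length one at every point.}
\end{lemma}

\pf
\emph{Step 1: existence.} Write the positive eigenfunction of $L_{\tau\lambda}$ as $e^{\tau v_\tau}$, with $\int v_\tau d\mu=0$. The form $\vartheta_\tau=\theta_\lambda+dv_\tau$ satisfies
\begin{equation}\notag
\tau^{-1}\dv\vartheta_\tau+|\vartheta_\tau|^2=\tau^{-2}\Lambda(\tau\lambda)\to1 .
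\end{equation}
Integration shows that $v_\tau$ is bounded in $H^1$. Let $v$ be a weak limit point. Testing the equation with a smooth $f\geq0$ and using weak lower semicontinuity, we get $\int f|\theta_\lambda+dv|^2d\mu\leq\int f\,d\mu$. So $v$ is a subsolution.

By Bernard's theorem (P4), the $C^{1,1}$ subsolutions are uniformly dense among all subsolutions. Let $u$ be any $C^{1,1}$ subsolution, and put
\begin{equation}\notag
\eta=\theta_\lambda+du,\qquad G=1-|\eta|^2\geq0,\qquad Af=2\langle\eta,df\rangle+(\dv\eta)f .
\end{equation}
The function $G$ is continuous. The operator $A:H^1\to L^2$ is bounded and skew-symmetric. We shall prove that $G=0$.

\emph{Step 2: an identity for two forces.} For small $s>0$, let $\varphi_s\in H^2$ be the product of $e^{-u/s}$ and the positive eigenfunction of $L_{\lambda/s}$. By (\ref{exp}) its equation reads
\begin{equation}\label{pencil}
(sK-A+s^{-1}G)\varphi_s=h(s)\varphi_s,\qquad h(s)=\sum_{l\geq0}e_ls^{2l+1}.
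\end{equation}
Take the scalar product with $\varphi_t$, and add the same relation with $s$ and $t$ exchanged. The terms containing $A$ cancel. After division by $s+t$ we obtain
\begin{equation}\label{two}
(K\varphi_s,\varphi_t)+\frac{(G\varphi_s,\varphi_t)}{st}=\kappa(s,t)\,(\varphi_s,\varphi_t),\qquad
\kappa(s,t)=\frac{h(s)+h(t)}{s+t}.
\end{equation}
Since $h$ is odd and holomorphic near zero, $\kappa$ is holomorphic near $(0,0)$. Choose $\rho>0$ so small that (\ref{pencil}) holds for $0<s<\rho$ and
\begin{equation}\notag
\kappa(s,t)=\sum_{a,b\geq0}\kappa_{ab}s^at^b,\qquad|\kappa_{ab}|\leq C(2\rho)^{-a-b}.
\end{equation}

\emph{Step 3: reduction to finite dimension.} Take finitely many $s_i\in(0,\rho)$ and $c_i\in\C$, and put
\begin{equation}\notag
f_a=\sum_ic_i(s_i/\rho)^a\varphi_{s_i},\qquad a=0,1,2,\dots
\end{equation}
Sum (\ref{two}) over the pairs $(s_i,s_j)$ with weights $c_i\bar c_j$. The terms containing $G$ add up to a nonnegative number. Hence
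\begin{equation}\notag
(Kf_0,f_0)\leq C\Big(\sum_a2^{-a}\|f_a\|\Big)^2\leq C_2\sum_a\|f_a\|^2 ,
\end{equation}
where $C_2=4C/3$ does not depend on the $s_i$ and $c_i$.

Let $\Pi$ now be the spectral projection of $K$ for $[0,9C_2]$. It has finite rank $q$, and
\begin{equation}\notag
\|(I-\Pi)f_0\|^2\leq\tfrac19\sum_a\|f_a\|^2 .
\end{equation}
So the map $(f_a)_{a\geq0}\mapsto(I-\Pi)f_0$ has norm at most $1/3$ on the linear subspace of $\ell^2(L^2(\mu))$ formed by these sequences. Extend it to the closure by continuity, and by zero on the orthogonal complement. This extension is in the spirit of Leech's factorization theorem \cite{Leech}.

The extended map has the form $(f_a)\mapsto\sum_aW_af_a$, where the $W_a$ are operators on $L^2(\mu)$ of norm at most $1/3$. The function $W(s)=\sum_a(s/\rho)^aW_a$ is holomorphic in the complex disc $|s|<\rho/2$, and $\|W(s)\|\leq2/3$ there. Taking a single $s_i=s$ gives $(I-\Pi)\varphi_s=W(s)\varphi_s$. Therefore
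\begin{equation}\label{finite}
\varphi_s=(I-W(s))^{-1}\Pi\varphi_s,\qquad0<s<\rho/2 .
\end{equation}

\emph{Step 4: an eigenfunction holomorphic at $s=0$.} Consider
\begin{equation}\notag
\mathcal T(s)=s^2K-sA+G-sh(s).
\end{equation}
By duality this is a holomorphic family of bounded operators from $L^2$ to $H^{-2}$. Restrict $\mathcal T(s)(I-W(s))^{-1}$ to the range of $\Pi$. In the eigenbasis of $K$ we obtain a matrix of holomorphic functions with $q$ columns and countably many rows.

By (\ref{pencil}) and (\ref{finite}), this matrix annihilates $\Pi\varphi_s\neq0$ for all small $s>0$. All its $q\times q$ minors thus vanish identically, and its columns are linearly dependent over the field of meromorphic germs at zero. Clearing denominators gives a holomorphic null vector $y(s)\not\equiv0$. Then
\begin{equation}\notag
\psi(s)=(I-W(s))^{-1}y(s)=\sum_{j\geq0}\psi_js^j
\end{equation}
converges in $L^2$ near $s=0$, is not identically zero, and satisfies $\mathcal T(s)\psi(s)=0$.

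\emph{Step 5: conclusion.} Put $\psi_j=0$ for $j<0$. Comparing powers of $s$, we get
\begin{equation}\notag
G\psi_j=A\psi_{j-1}-K\psi_{j-2}+\sum_{l\geq0}e_l\psi_{j-2-2l}.
\end{equation}
The operators on the right are local. By induction, every $\psi_j$ vanishes on the open set $\{G>0\}$, and so does $\psi(s)$.

Choose a small real $s>0$ with $\psi(s)\neq0$. The function $e^{u/s}\psi(s)$ is a distributional eigenfunction of $L_{\lambda/s}$ for its principal eigenvalue. By elliptic regularity and simplicity, it is a nonzero multiple of the positive eigenfunction. Hence the set $\{G>0\}$ is empty.

We have shown that $|\theta_\lambda+du|\equiv1$ for every $C^{1,1}$ subsolution $u$. The mean of two such subsolutions is again one, so their differentials coincide. By density, every subsolution differs from $u$ by a constant. $\Box$

\subsubsection{Flatness of the mobility}

\begin{lemma}\label{torus}
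\emph{We have $m=n$, and $(M,g)$ is a flat torus.}
\end{lemma}

\pf
Let $\alpha(\lambda)=1$, and let $v_\lambda$ be the Lipschitz unit vector field dual to $\eta_\lambda$. On the universal cover $\widetilde M$ write $\eta_\lambda=db_\lambda$. The function $b_\lambda$ is 1-Lipschitz and grows at unit rate along the integral curves of $v_\lambda$. These curves therefore minimize length and are geodesics. Denoting by $c_v$ the geodesic with initial velocity $v$, we have
\begin{equation}\label{calib}
b_\lambda(c_v(t))-b_\lambda(x)=t\qquad\text{for }v=v_\lambda(x),\ t\in\R .
\end{equation}

Fix $x$. The map $\lambda\mapsto v_\lambda(x)$ is odd, by the uniqueness in Lemma~\ref{key}. To see that it is continuous, let $\lambda_j\to\lambda$. The functions $u_{\lambda_j}$, normalized to vanish at $x$, are uniformly Lipschitz, and their limit points are subsolutions for $\lambda$. By uniqueness they converge to $u_\lambda$. Passing to the limit in (\ref{calib}) shows that every limit point $v$ of $v_{\lambda_j}(x)$ satisfies $\eta_\lambda(v)=1$. Hence $v=v_\lambda(x)$.

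We thus have an odd continuous map from the $(m-1)$-sphere $\{\alpha=1\}$ to the unit sphere of $T_xM$. By the Borsuk--Ulam theorem $m\leq n$, so $m=n$. The map is also onto. Otherwise it would omit two antipodal points and could be projected to an odd map into the equator. So every unit vector $v$ satisfies (\ref{calib}) for some $\lambda$.

We finish with the argument from Burago and Ivanov's proof of the Hopf conjecture \cite{BI}. Let $\nu$ be the Liouville probability measure on the unit tangent bundle. By the ergodic theorem, the vector
\begin{equation}\notag
R(v)=\lim_{t\to\infty}\frac1t\int_0^t\big(\theta_1(\dot c_v),\dots,\theta_n(\dot c_v)\big)\,dt'
\end{equation}
exists almost everywhere. Moreover, $\lambda\cdot R$ is the orthogonal projection in $L^2(\nu)$ of the function $v\mapsto\eta_\lambda(v)$ onto the functions invariant under the geodesic flow.

Let $\|\cdot\|_*$ be the norm dual to $\sqrt\alpha$. By (\ref{calib}), $\|R\|_*\geq1$ almost everywhere. John's theorem (P5) gives vectors $\lambda^i$ with $\alpha(\lambda^i)=1$ and weights $w_i>0$ with $\sum w_i=n$ such that
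\begin{equation}\notag
Q(R):=\sum_iw_i(\lambda^i\cdot R)^2\geq\|R\|_*^2,\qquad R\in\R^n .
\end{equation}
Each $\eta_{\lambda^i}$ has length one, so the mean of $\eta_{\lambda^i}(v)^2$ is $1/n$. Therefore
\begin{equation}\notag
1\leq\int Q(R)\,d\nu\leq\sum_iw_i\int\eta_{\lambda^i}(v)^2d\nu=1 .
\end{equation}
Equality forces $Q(R(v))=1$ and $\eta_{\lambda^i}(v)=\lambda^i\cdot R(v)$ almost everywhere.

The $\lambda^i$ span $\R^n$, and we may assume that the first $n$ of them form a basis. Writing $Q$ in this basis and using continuity, we get
\begin{equation}\notag
g=\sum_{i,j=1}^nQ_{ij}\,db_{\lambda^i}\,db_{\lambda^j}
\end{equation}
with a constant positive definite matrix $(Q_{ij})$. So $(b_{\lambda^1},\dots,b_{\lambda^n})$ is a $C^1$ local isometry from the complete manifold $\widetilde M$ to a Euclidean space. It is then a global isometry, and it is smooth by the Myers--Steenrod theorem. Deck transformations add constants to each $b_{\lambda^i}$, so they act as translations. $\Box$

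\subsubsection{Constancy of the potential}

We now complete the proof of Theorem~\ref{main}. By Lemma~\ref{torus}, formula (\ref{eV}) applies with $F=\R^n$. By (i) and (P3), the function $e_V$ is semialgebraic.

Let $k$ be a primitive vector of the frequency lattice. Choose $\omega\perp k$ so that the only frequencies orthogonal to $\omega$ are the multiples of $k$. For $n=1$ take $\omega=0$. Then $V_\omega(x)=V_1(k\cdot x/|k|)$, where $V_1$ is a smooth function of one variable with some period $\ell$. By Lemma~\ref{avg}, the principal eigenvalue of $(d/dy+t)^2-V_1$ on $\R/\ell\Z$ is
\begin{equation}\notag
\Lambda^{(1)}(t)=t^2+\lim_{\tau\to\infty}e_V(\tau\omega+tk/|k|).
\end{equation}
By (P3) this function is semialgebraic, and so it satisfies a polynomial equation.

For small real $p$ put $E(p)=-\Lambda^{(1)}(ip)$. By (P6), $E$ extends to a real analytic function on $\R$ with values in the spectrum of the Hill operator $-d^2/dy^2+V_1$, and
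\begin{equation}\label{hill}
\mathcal D(E(p))=2\cos\ell p .
\end{equation}
The polynomial equation persists, so $E$ is semialgebraic.

Suppose that the spectrum has a gap. The function $E$ starts at the bottom of the spectrum and cannot cross the gap, so it is bounded. It then has a finite limit as $p\to\infty$, which contradicts (\ref{hill}). Hence there are no gaps, and $V_1$ is constant by Borg's theorem.

Since $k$ was arbitrary, $V$ is constant. The positive eigenfunction $e^{-U/2}$ of $\Delta-V$ is then constant too. This proves (ii). $\Box$

\subsection{Undriven degrees of freedom}

The condition $m\geq n$ in Theorem~\ref{main} cannot be relaxed. However, the resulting exceptions fail a test analogous to the system independence axiom of Shore and Johnson \cite{SJ}. A conflict between Ziegler's principle and independent subsystems was already illustrated in \cite{Polettini}.

\begin{theorem}\label{hidden}
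\emph{(a) For all $n>m\geq2$ there is a diffusion on the $n$-torus, with $m$ winding numbers as currents, that obeys MEPP and has a nonlinear law $J(\lambda)$.}

\emph{(b) Take any diffusion with $m\geq1$ currents. The system formed by two independent copies, with all $2m$ currents, obeys MEPP if and only if $J(\lambda)$ is linear. This happens if and only if $X_t$ becomes a Brownian motion after suitable exact forms are added to the $\theta_i$.}
\end{theorem}

\pf
(a) On $(\R/\Z)^m_x\times(\R/\Z)^{n-m}_y$ take $L=a(y)\Delta_x+\Delta_y$ and $\theta_i=dx_i$, where $a>0$ is smooth and not constant. Here $\mu$ is Lebesgue measure. The function $\Lambda(\lambda)$ is the top eigenvalue of $\Delta_y+a(y)|\lambda|^2$, so it depends only on $|\lambda|$. The ratio $\Lambda(\lambda)/|\lambda|^2$ tends to $\int a\,dy$ as $\lambda\to0$ and to $\max a$ as $|\lambda|\to\infty$. Thus $\Lambda$ is not quadratic.

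(b) The pair has generating function $\Lambda(\lambda)+\Lambda(\lambda')$. Put $\Gamma=\nabla^2\Lambda(0)$. By Theorem~\ref{crit}, the pair obeys MEPP exactly when
\begin{equation}\notag
J(\lambda)=\gamma(\lambda,\lambda')\Gamma\lambda,\qquad J(\lambda')=\gamma(\lambda,\lambda')\Gamma\lambda' .
\end{equation}
For nonzero forces, the first relation makes $\gamma$ independent of $\lambda'$ and the second makes it independent of $\lambda$. So the condition is that $J$ be linear.

The remaining equivalence is essentially contained in \cite{GM}. We recall the short argument. Add exact forms so that $\dv\theta_i=0$, and let $e^{u}$ be the positive eigenfunction of $L_\lambda$. By (\ref{bounds}),
\begin{equation}\notag
\Lambda(\lambda)=\int|\theta_\lambda|^2d\mu+\int|du|^2d\mu .
\end{equation}
Since $L_\lambda1=|\theta_\lambda|^2=O(|\lambda|^2)$, the last term is $O(|\lambda|^4)$ near zero. If $\Lambda$ is quadratic, this term is quadratic too and must vanish. Then $u$ is constant and $|\theta_\lambda|^2\equiv\Lambda(\lambda)$. So $X_t$ is a continuous martingale with constant covariation rate, that is, a Brownian motion. The converse is immediate. $\Box$

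\subsection{System with a finite set of states}

\begin{theorem}\label{jump}
\emph{A finite chain as in Section III with $m\geq2$ violates MEPP at almost every force.}
\end{theorem}

\pf
For a simple cycle $c$ of allowed jumps, let $\bar a_c$ be the mean of the $a_{xy}$ over its edges. Put $N(\lambda)=\max_c\lambda\cdot\bar a_c$. Cycles can be reversed and their sums span $\R^m$, so $N$ is a norm. Its unit ball is a polytope.

The eigenvalue $\Lambda(\tau\lambda)$ differs by $O(1)$ from the spectral radius of the off-diagonal part of $L_{\tau\lambda}$. That radius is at least the geometric mean of the entries along any cycle. It is at most $Ce^{\tau N(\lambda)}$, because every path splits into simple cycles and a remainder of bounded length. Hence
\begin{equation}\notag
N(\lambda)=\lim_{\tau\to\infty}\tau^{-1}\log\Lambda(\tau\lambda),\qquad\lambda\neq0 .
\end{equation}
If condition (d) of Theorem~\ref{crit} held, the unit ball of $N$ would be an ellipsoid. A polytope of dimension $m\geq2$ is not an ellipsoid. $\Box$

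\section{Conclusion}

For the processes considered here, with at least two currents, maximum path entropy yields Ziegler's principle exactly when it yields an SG law for the fluxes. This is a rigid requirement. With constant mobility on a torus, or with at least as many winding numbers as degrees of freedom, it is met only by free motion in the driven directions. Finite chains never meet it. In these three classes MEPP therefore describes no nonlinear law obtained from path entropy.

Nonlinear examples exist when undriven variables modulate the mobility. We have not classified them, although none survives the addition of an independent copy. Our results also do not address other statements called MEPP, such as rules for choosing among several steady states.

\appendix
{\bf Preliminary Information}

\emph{(P1) Principal eigenvalue.} By the Krein--Rutman and Perron--Frobenius theorems, $\Lambda(\lambda)$ is an algebraically simple isolated eigenvalue of $L_\lambda$. It has a positive eigenfunction $\varphi$, and no other eigenvalue has a nonnegative one. Both $\Lambda$ and a suitably normalized $\varphi$ depend analytically on $\lambda$ \cite{Kato}. The function $\Lambda$ is even because $L_\lambda^*=L_{-\lambda}$.

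For a diffusion write $\varphi=e^u$. Then $\dv(\theta_\lambda+du)+|\theta_\lambda+du|^2=\Lambda(\lambda)$. Integrating this relation, and separately pairing the eigenvalue equation with $\varphi$, we get
\begin{equation}\label{bounds}
c|\lambda|^2\leq\int|\theta_\lambda+du|^2d\mu=\Lambda(\lambda)\leq\max_M|\theta_\lambda|^2 .
\end{equation}
Here $c>0$ because the cohomology classes are independent.

To check that the Hessian is positive, fix $\xi\neq0$ and write the eigenfunction for $\lambda+t\xi$ as $\varphi e^{u_t}$, with $u_0=0$. The operator $\varphi^{-1}(L_\lambda-\Lambda(\lambda))\varphi$ is a Markov generator with a positive invariant probability measure $\tilde\mu$. Divide the eigenvalue equation by the eigenfunction and integrate against $\tilde\mu$. For a diffusion this gives
\begin{equation}\notag
\Lambda(\lambda+t\xi)-\Lambda(\lambda)=bt+\int|t\theta_\xi+du_t|^2d\tilde\mu
\end{equation}
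with a constant $b$. The coefficient of $t^2$ is positive because $\theta_\xi$ is not exact.

For a chain the integral is replaced by $\sum_{x,y}\tilde\mu_x\tilde k_{xy}(e^{\delta_{xy}}-1-\delta_{xy})$. Here $\tilde k_{xy}$ are the transformed rates and $\delta_{xy}=t\xi\cdot a_{xy}+u_t(y)-u_t(x)$. The coefficient of $t^2$ is positive because the cycle sums span $\R^m$.

\emph{(P2) Analytic sets} \cite{Chirka,Stoll}. Let $\Phi$ be holomorphic near the closed ball of radius $4r$ about $z_0\in\C^{m+1}$, with $\Phi(z_0)\neq0$. By Jensen's formula, the $2m$-volume of its zero set in the concentric ball of radius $2r$ is at most $C_mr^{2m}\log(\max|\Phi|/|\Phi(z_0)|)$. Stoll's theorem states that an analytic subset of $\C^{m+1}$ of pure dimension $m$ is algebraic if its $2m$-volume in $B_r$ is $O(r^{2m})$.

\emph{(P3) Semialgebraic functions} \cite{BCR}. A real analytic function on $\R^m$ is algebraic if and only if it is semialgebraic. By the Tarski--Seidenberg theorem, restrictions of semialgebraic functions to affine subspaces are semialgebraic, and so are their pointwise limits with respect to one of the variables. A semialgebraic function of one variable satisfies a nontrivial polynomial equation and has a convergent real Puiseux expansion at $+\infty$. If it is bounded, it has a limit there.

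\emph{(P4) Bernard's theorem} \cite[Theorem A]{Bernard}. Let $H(x,p)$ be a $C^2$ Hamiltonian on the cotangent bundle of a closed manifold, superlinear and with positive definite Hessian in $p$. Among the Lipschitz functions satisfying $H(x,du)\leq c$ almost everywhere, those of class $C^{1,1}$ are dense in the uniform norm. We use $H(x,p)=|\theta_\lambda(x)+p|^2$ and $c=1$.

\emph{(P5) John's theorem} \cite{John,BI}. Given a norm on $\R^n$, let $\{Q\leq1\}$ be the ellipsoid of largest volume in its unit ball. Then $Q$ dominates the square of the norm. Moreover, $Q$ is a finite sum $\sum w_il_i^2$, where the $l_i$ are linear functionals of dual norm one, $w_i>0$ and $\sum w_i=n$.

\emph{(P6) Hill operators} \cite{Kato,Borg,Kuchment}. Let $V_1$ be smooth, real and $\ell$-periodic. By Rellich's theorem, the eigenvalues of $-(d/dy+ip)^2+V_1$ on $\R/\ell\Z$ can be labeled so that each is real analytic in $p\in\R$. They lie in the spectrum of $-d^2/dy^2+V_1$ on the line, and the lowest one at $p=0$ is the bottom of that spectrum. They satisfy (\ref{hill}), where the discriminant $\mathcal D$ is an entire function. Borg's theorem states that $V_1$ is constant if the spectrum is a half-line.

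\begin{thebibliography}{50}

\bibitem{MS}
L. M. Martyushev, V. D. Seleznev, ``Maximum entropy production principle in physics, chemistry and biology,'' Phys. Rep., vol. 426, pp. 1--45, 2006.

\bibitem{Ziegler}
H. Ziegler, ``An Introduction to Thermomechanics,'' North-Holland, 1983.

\bibitem{Dewar1}
R. Dewar, ``Information theory explanation of the fluctuation theorem, maximum entropy production and self-organized criticality in non-equilibrium stationary states,'' J. Phys. A, vol. 36, pp. 631--641, 2003.

\bibitem{Dewar2}
R. Dewar, ``Maximum entropy production and the fluctuation theorem,'' J. Phys. A, vol. 38, pp. L371--L381, 2005.

\bibitem{Jaynes}
E. T. Jaynes, ``The minimum entropy production principle,'' Ann. Rev. Phys. Chem., vol. 31, pp. 579--601, 1980.

\bibitem{GL}
G. Grinstein, R. Linsker, ``Comments on a derivation and application of the `maximum entropy production' principle,'' J. Phys. A, vol. 40, pp. 9717--9720, 2007.

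\bibitem{Bruers}
S. Bruers, ``A discussion on maximum entropy production and information theory,'' J. Phys. A, vol. 40, pp. 7441--7450, 2007.

\bibitem{Polettini}
M. Polettini, ``Fact-checking Ziegler's maximum entropy production principle beyond the linear regime and towards steady states,'' Entropy, vol. 15, pp. 2570--2584, 2013.

\bibitem{FS}
A. L. Fradkov, D. S. Shalymov, ``Information entropy dynamics and maximum entropy production principle,'' arXiv:1401.2921, 2014.

\bibitem{GM}
A. Galkin, M. Mariani, ``Asymptotic properties of random homology induced by diffusion processes,'' arXiv:2406.17683, 2024.

\bibitem{Bangert}
V. Bangert, ``Geodesic rays, Busemann functions and monotone twist maps,'' Calc. Var. Partial Differential Equations, vol. 2, pp. 49--63, 1994.

\bibitem{Borg}
G. Borg, ``Eine Umkehrung der Sturm--Liouvilleschen Eigenwertaufgabe,'' Acta Math., vol. 78, pp. 1--96, 1946.

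\bibitem{KT}
H. Kn\"orrer, E. Trubowitz, ``A directional compactification of the complex Bloch variety,'' Comment. Math. Helv., vol. 65, pp. 114--149, 1990.

\bibitem{BKT}
D. B\"attig, H. Kn\"orrer, E. Trubowitz, ``A directional compactification of the complex Fermi surface,'' Compositio Math., vol. 79, pp. 205--229, 1991.

\bibitem{Liu}
W. Liu, ``Proof of geometric Borg's theorem in arbitrary dimensions,'' arXiv:2306.16412, 2023.

\bibitem{Kuchment}
P. Kuchment, ``An overview of periodic elliptic operators,'' Bull. Amer. Math. Soc., vol. 53, pp. 343--414, 2016.

\bibitem{CT}
R. Chetrite, H. Touchette, ``Variational and optimal control representations of conditioned and driven processes,'' J. Stat. Mech., P12001, 2015.

\bibitem{BHN}
H. Berestycki, F. Hamel, N. Nadirashvili, ``Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena,'' Comm. Math. Phys., vol. 253, pp. 451--480, 2005.

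\bibitem{LTY}
S. Luo, H. V. Tran, Y. Yu, ``Some inverse problems in periodic homogenization of Hamilton--Jacobi equations,'' Arch. Ration. Mech. Anal., vol. 221, pp. 1585--1617, 2016.

\bibitem{Sjostrand}
J. Sj\"ostrand, ``Geometric bounds on the density of resonances for semiclassical problems,'' Duke Math. J., vol. 60, pp. 1--57, 1990.

\bibitem{Leech}
R. B. Leech, ``Factorization of analytic functions and operator inequalities,'' Integral Equations Operator Theory, vol. 78, pp. 71--73, 2014.

\bibitem{BI}
D. Burago, S. Ivanov, ``Riemannian tori without conjugate points are flat,'' Geom. Funct. Anal., vol. 4, pp. 259--269, 1994.

\bibitem{SJ}
J. E. Shore, R. W. Johnson, ``Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy,'' IEEE Trans. Inform. Theory, vol. 26, pp. 26--37, 1980.

\bibitem{Kato}
T. Kato, ``Perturbation Theory for Linear Operators,'' 2nd ed., Springer, 1976.

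\bibitem{Chirka}
E. M. Chirka, ``Complex Analytic Sets,'' Kluwer, 1989.

\bibitem{Stoll}
W. Stoll, ``The growth of the area of a transcendental analytic set. I, II,'' Math. Ann., vol. 156, pp. 47--78 and 144--170, 1964.

\bibitem{BCR}
J. Bochnak, M. Coste, M.-F. Roy, ``Real Algebraic Geometry,'' Springer, 1998.

\bibitem{Bernard}
P. Bernard, ``Existence of $C^{1,1}$ critical sub-solutions of the Hamilton--Jacobi equation on compact manifolds,'' Ann. Sci. \'Ecole Norm. Sup., vol. 40, pp. 445--452, 2007; corrected version arXiv:math/0512018.

\bibitem{John}
F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in Studies and Essays Presented to R. Courant, Interscience, pp. 187--204, 1948.

\end{thebibliography}
\end{document}
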